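# When Does a Growing Sample First Beat an LLM? A Harmonic-Mean Law for the Equivalent Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent sample size (ESS) of a large language model (LLM) is the training size at which the *expected* error of a comparator algorithm falls to the error of the LLM. An experimenter, however, collects only one sample. We ask how many observations it takes until the model fitted to that sample first matches the LLM, and give an exact answer for smooth comparators as the ESS grows. The ESS is the arithmetic mean of a certain Gaussian quadratic form, and the expected number of observations needed is its *harmonic* mean. With $d\ge3$ equally noisy parameters, the number needed is distributed as $\chi^2_{d-2}/d$ times the ESS. With fewer parameters the ESS has the wrong order of magnitude. Two parameters require the ESS raised to a power that is uniform on $[1/2,1]$, and one parameter requires its cube root. For the lasso, the same threshold of three applies to the number of nonzero coefficients.

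## 1 Introduction

Gao, Han, and Liang (2026) propose to value a pretrained LLM in units of human data. They fix a comparator, which may be an economic model or a machine learning method, and find the smallest training size $N^*$ at which its expected error is no larger than the LLM's. They interpret this *equivalent sample size* as the amount of data an experimenter would have to collect in order to predict as well as the LLM.

The definition and the interpretation take two steps in opposite orders. The definition averages over training samples and then looks for the first crossing. An experimenter who keeps adding observations to her sample follows one random error curve, which first crosses the LLM's error at a random size $\tau$. We call $\tau$ the *realized sample size*. What does the ESS tell us about it?

One might expect $\tau$ to scatter around $N^*$ in a way that depends on the details of the error path. We show that $\tau$ is systematically smaller, and that its limit law is determined by the distribution of the error at a *single* training size. Let $\varepsilon$ be the gap between the LLM's error and the comparator's limiting error. Let $Q$ be the limit in distribution of $N$ times the comparator's excess error. Then, as $\varepsilon\downarrow0$,
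$$
\varepsilon N^*\to E[Q],\qquad \varepsilon E[\tau]\to\frac1{E[1/Q]}.
$$
The harmonic mean on the right vanishes exactly when the comparator has at most two noisy parameters. The ESS is therefore a good guide to data collection when estimation error is spread over many directions, and a poor one for parsimonious models.

Section 2 sets out the framework. Section 3 states the harmonic-mean law and relates the ratio $E[\tau]/N^*$ to a variance component of block-out cross-validation. It also gives the limit laws for one and two parameters, which do not depend on the data distribution.

Section 4 proves the harmonic-mean law. The key step is Newton's theorem that a shell bounded by two similar ellipsoids exerts no force on a point inside it. Section 5 evaluates the law for specific comparators, and Section 6 extends the analysis to the lasso. The remaining proofs are in the Appendix.

### 1.1 Related Literature

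**Equivalent Sample Sizes.** Erev, Roth, Slonim, and Barron (2007) value a behavioral theory by the number of subjects whose average would predict equally well. Gao, Han, and Liang (2026) allow general comparators and develop inference. Both measures are based on expected error. The distinction between the expected error of an algorithm and the error of a fitted model is central to Bates, Hastie, and Tibshirani (2024) and Luo and Barber (2024), who study it at a given training size. Mahmood et al. (2022) treat the data needed to reach a performance target as a random first-passage time, as we do, and estimate its distribution numerically from extrapolated learning curves. We derive its limit law.

**Passage Times of Estimators.** The closest statistical work is Hjort and Fenstad (1992). They find limit laws for the *last* time, and for the *number* of times, that an estimator misses its target by more than a given amount (see also Heyde, 1975). Both quantities are of order $N^*$ in every dimension. We are not aware of a corresponding theory for the *first* time the target is reached. This time behaves differently: its order depends on the dimension, and in dimensions one and two it cannot be read off a functional central limit theorem.

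**Brownian Motion and Potential Theory.** Chung (1973) expresses last-exit distributions through equilibrium measures, and the equilibrium measure of an ellipsoid is classical (Kellogg, 1929). Proposition 4.1 combines these two ideas. Its spherical case is, after time inversion, the last-exit law of Getoor (1979). We have not seen the general identity between the passage time and the quadratic form stated before. Our random walk estimates adapt arguments of Dvoretzky and Erdős (1951), Spitzer (1958), and Darling and Kac (1957).

## 2 Framework

Section 2.1 recalls the ESS, Section 2.2 defines the realized sample size, and Section 2.3 describes the comparators we study.

### 2.1 Setup

Observations $Z_i=(X_i,Y_i)$ are i.i.d. A prediction rule $f$ has error $e(f)\equiv E[\ell(f(X),Y)]$, and the LLM is a fixed rule with error $e_{\mathrm{LLM}}$. An algorithm $a$ produces $f_N\equiv a(Z_1,\dots,Z_N)$ from the first $N$ observations. Write $e_\infty$ for the algorithm's limiting error, and set
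$$
r_N\equiv e(f_N)-e_\infty,\qquad \varepsilon\equiv e_{\mathrm{LLM}}-e_\infty .
$$
The excess error $r_N$ is random because the training sample is. The ESS is
$$
N^*\equiv\min\{N\ge1:E[r_N]\le\varepsilon\}.
$$

### 2.2 The Realized Sample Size

**Definition 2.1.** The *realized sample size* of the LLM is
$$
\tau\equiv\min\{N\ge1:e(f_N)\le e_{\mathrm{LLM}}\}=\min\{N\ge 1:r_N\le\varepsilon\}.
$$

Like $N^*$, it is defined through population errors. It records when the experimenter has matched the LLM, whether or not she has the test data to know it.

We hold the data distribution and the comparator fixed and let $\varepsilon\downarrow0$. For the comparators below, this is exactly the regime in which the ESS is finite and large.

### 2.3 Regular Comparators

**Assumption 2.1 (Regularity).** There is a measurable map $\psi$ into a separable Hilbert space, with $E[\psi(Z)]=0$ and $0<E\|\psi(Z)\|^2<\infty$, such that, with $S_N\equiv\sum_{i\le N}\psi(Z_i)$:

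1. $r_N>0$ almost surely for each $N$;
2. $\|S_N/N\|^2/r_N\to1$ almost surely;
3. $\sup_N E[(Nr_N)^3]<\infty$.

We do not assume that the error curve is monotone.

**Example 1 (Sample averages).** The outcome is a bounded vector or Hilbert-valued variable whose law has no atoms. The loss is squared distance and $f_N=\bar Y_N$. Then $r_N=\|S_N/N\|^2$ with $\psi=Y-E[Y]$, and the assumption holds.

**Example 2 (Smooth parametric models).** The comparator minimizes the average loss $\ell(\theta,Z_i)$ over a compact convex set $\Theta\subset\mathbb R^p$. The loss and its first three derivatives in $\theta$ are uniformly bounded. The population error has a unique minimizer $\theta^*$, which is interior and has positive definite Hessian $H$. The law of $\nabla\ell(\theta^*,Z)$ has no atoms. Then the assumption holds with $\psi=(2H)^{-1/2}\nabla\ell(\theta^*,Z)$, as we verify in Appendix A. The model may be misspecified.

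Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of the covariance operator $\Lambda$ of $\psi(Z)$. Their number $d\in\{1,2,\dots,\infty\}$ is the *dimension* of the comparator. By the central limit theorem,
$$
Nr_N\xrightarrow{d}Q\equiv\sum_{j=1}^d\lambda_j\xi_j^2,\qquad \xi_j\ \text{i.i.d. } \mathcal N(0,1).\tag{2.1}
$$
Note that $E[1/Q]<\infty$ if and only if $d\ge3$.

## 3 The Realized Sample Size: Results

This section states the results, and Section 4 develops the theory behind them.

### 3.1 The Harmonic-Mean Law

**Theorem 3.1 (Harmonic-Mean Law).** *Under Assumption 2.1, as $\varepsilon\downarrow0$,*
$$
\varepsilon N^*\to E[Q],\qquad \varepsilon E[\tau]\to\frac1{E[1/Q]} .
$$
*If $d\le2$, then $\varepsilon\tau\to0$ in probability. If $3\le d\le\infty$, then for every $t>0$,*
$$
\Pr(\varepsilon\tau\le t)\to\frac{E[Q^{-1}1\{Q\le t\}]}{E[Q^{-1}]}.\tag{3.1}
$$

For $d\ge3$, the limiting density of $\varepsilon\tau$ at $t$ is thus the density of $Q$ divided by $t$ and renormalized. By (2.1), $Q$ describes how error varies across independent training samples of one size, such as the blocks in block-out cross-validation. This cross-section suffices, even though $\tau$ depends on the entire path.

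### 3.2 Bounds and Estimation

Define the effective dimension $d_{\mathrm{eff}}\equiv(\sum_j\lambda_j)^2/\sum_j\lambda_j^2$. Let $V_{N,\mathrm{train}}\equiv\operatorname{Var}(e(f_N))$, the training component in the central limit theorem of Gao, Han, and Liang.

**Corollary 3.1.** *Under Assumption 2.1, $E[\tau/N^*]\to\kappa$ and $\operatorname{Var}(\tau/N^*)\to\kappa(1-\kappa)$, where*
$$
\kappa\equiv\left[\frac{\sum_j\lambda_j}{2}\int_0^\infty\prod_j(1+s\lambda_j)^{-1/2}\,ds\right]^{-1}<1.\tag{3.2}
$$
*Moreover, $V_{N^*,\mathrm{train}}/\varepsilon^2\to2/d_{\mathrm{eff}}$. If $d\ge3$, then*
$$
1-\frac2{d_{\mathrm{eff}}}\le\kappa\le1-\frac2d,\tag{3.3}
$$
*with equality on both sides when the eigenvalues are equal.*

In the limit, the ESS therefore exceeds the expected data requirement by at most the fraction $V_{N^*,\mathrm{train}}/\varepsilon^2$ of its value.

The factor $\kappa$ is easy to estimate in Example 2. There the $\lambda_j$ are the nonzero eigenvalues of $\frac12H^{-1}\operatorname{Var}(\nabla\ell(\theta^*,Z))$. Formula (3.2) is continuous in the eigenvalues, by dominated convergence when $d\ge3$ and by Fatou's lemma when $d\le2$. The usual sample Hessian and score covariance thus give a consistent estimator.

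**Remark 3.1 (Source of the Gap).** Let $M$ be the number of training sizes at which the LLM is strictly ahead. By (2.1), Assumption 2.1(3), and dominated convergence,
$$
\varepsilon E[M]=\varepsilon\sum_N\Pr(Nr_N>\varepsilon N)\to E[Q],
$$
as in Heyde (1975). So the ESS is asymptotically the expected *total* length of the LLM's lead. A share $1-\kappa$ of this total accrues after $\tau$, when further observations temporarily make the fitted model worse.

### 3.3 One and Two Parameters

When $d\le2$, the first crossing occurs so early that the discreteness of the sample matters.

**Assumption 3.1 (Smoothness and Moments).** Viewed as a vector in $\mathbb R^d$, $\psi(Z)$ has moments of all orders, and $S_k$ has a bounded density for some $k$.

**Theorem 3.2 (Low Dimensions).** *Suppose Assumptions 2.1 and 3.1 hold.*

1. *If $d=2$, then*
$$
\frac{\log\tau}{\log N^*}\xrightarrow{d}\mathrm{Uniform}\left[\tfrac12,1\right].
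$$
2. *If $d=1$, then $\tau/(N^*)^{1/3}$ converges in distribution to a positive, finite random variable with survival function*
$$
E\exp\left(-2\int_0^t s\,dL_s\right)=\sum_{j=0}^\infty\frac1{j!}\left(-\frac{(2t)^{3/2}}3\right)^{j}\prod_{i=1}^j\frac{\Gamma\left(\frac{3i-1}2\right)}{\Gamma\left(\frac{3i-2}2\right)},\tag{3.4}
$$
*where $L$ is the occupation density at zero of a standard Brownian motion.*

A one-parameter estimate passes back and forth over the best parameter value. Long before it is reliably accurate, it lands close enough to that value to beat the LLM.

## 4 The Realized Sample Size: Theory

Section 4.1 solves the limiting Brownian problem. Section 4.2 transfers the solution to the data and proves Theorem 3.1.

### 4.1 An Identity for Brownian Motion

Put $N=t/\varepsilon$ and approximate $\sqrt\varepsilon S_N$ by $W_t$, a Brownian motion with covariance $\Lambda$. The event $r_N\le\varepsilon$ then becomes $\|W_t\|\le t$.

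**Proposition 4.1.** *Let $T\equiv\inf\{t>0:\|W_t\|\le t\}$. If $d\le2$, then $T=0$ almost surely. If $3\le d\le\infty$, then $\Pr(T\le t)$ equals the right side of (3.1).*

We give the proof here because it explains where the harmonic mean comes from.

*Proof.* First let $d<\infty$. Put $q(x,y)\equiv\sum_j\lambda_jx_jy_j$, $q(x)\equiv q(x,x)$, and $K\equiv\{x\in\mathbb R^d:q(x)\le1\}$. By time inversion, $B_s\equiv s\Lambda^{-1/2}W_{1/s}$ is a standard Brownian motion in $\mathbb R^d$, and
$$
1/T=\sup\{s:B_s\in K\}.
$$
If $d\le2$, recurrence gives $T=0$. If $d\ge3$, transience and the Markov property give
$$
\Pr(T\le t)=E[h(B_{1/t})],\qquad h(x)\equiv\Pr(x+B_s\in K\text{ for some }s\ge0).\tag{4.1}
$$

To find $h$, consider the expected time spent in a dilate of $K$:
$$
\Phi_c(x)\equiv\int_0^\infty\Pr(q(x+B_u)\le c)\,du=c_d\int_{q(y)\le c}|y-x|^{2-d}\,dy,
$$
where $c_d$ is a constant. As the Newtonian potential of a bounded set, $\Phi_1$ is continuously differentiable on $\mathbb R^d$ and harmonic outside $K$. Scaling gives $\Phi_c(x)=c\,\Phi_1(x/\sqrt c)$, so
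$$
\partial_c\Phi_c(x)=U(x/\sqrt c),\qquad U(x)\equiv\Phi_1(x)-\tfrac12x\cdot\nabla\Phi_1(x).
$$
The function $U$ is continuous, harmonic outside $K$, and $O(|x|^{2-d})$ at infinity.

We next show that $U$ is constant on $K$, which is Newton's theorem. Let $q(x)<c$. For a unit vector $\omega$, let $\rho(\omega)$ be the distance from $x$ to the surface $\{q=c\}$ in direction $\omega$. In polar coordinates around $x$,
$$
\Phi_c(x)=\frac{c_d}4\int_{|\omega|=1}\left[\rho(\omega)^2+\rho(-\omega)^2\right]d\omega .
$$
The numbers $\rho(\omega)$ and $-\rho(-\omega)$ are the roots of the quadratic equation $q(x+r\omega)=c$. Hence
$$
\rho(\omega)^2+\rho(-\omega)^2=\frac{4q(x,\omega)^2}{q(\omega)^2}+\frac{2(c-q(x))}{q(\omega)}.
$$
The derivative of this expression in $c$ does not depend on $x$. So $U=U(0)$ in the interior of $K$, and by continuity on all of $K$. Optional stopping at the hitting time of $K$, together with transience, now gives $U=U(0)h$.

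Since $q(B_u)$ has the law of $uQ$, for every $s\ge0$ we have
$$
E[\Phi_c(B_s)]=\int_s^\infty\Pr(uQ\le c)\,du=E\left[(c/Q-s)_+\right].
$$
We may differentiate at $c=1$ because $U$ is bounded, $E[1/Q]<\infty$, and $Q$ has no atoms. This yields
$$
E[U(B_s)]=E[Q^{-1}1\{sQ\le1\}].
$$
Taking $s=0$ gives $U(0)=E[1/Q]$. Taking $s=1/t$ and using (4.1) proves the claim.

Finally let $d=\infty$. Define $T_m$ and $Q_m$ using the projection $\Pi_m$ on the first $m$ eigenvectors. Then $0<T_3\le T_m\uparrow T_\infty\le T<\infty$, where $T$ is finite because $W_t/t\to0$. For $m\ge k\ge 3$ we have $\|\Pi_kW_{T_m}\|\le T_m$. Letting $m\to\infty$ and then $k\to\infty$ gives $\|W_{T_\infty}\|\le T_\infty$, so $T_\infty=T$. For bounded continuous $g$, the identity $E[g(T_m)]=E[g(Q_m)/Q_m]/E[1/Q_m]$ passes to the limit, since $1/Q_m\le1/Q_3$. ∎

### 4.2 From Brownian Motion to Data

A functional central limit theorem controls only training sizes of order $1/\varepsilon$. The first lemma below isolates what else is needed, and the second supplies it. Both are stated so as to cover the lasso as well, and are proved in Appendix A.

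**Lemma 4.1 (Transfer).** *Let $W$ be a Brownian motion, let $G\ge0$ be continuous, and set $T_G\equiv\inf\{u>0:G(W_u/\sqrt u)\le u\}$. Suppose that for all $0<\eta<t$,*
$$
\min_{\eta\le\varepsilon N\le t}\frac{r_N}\varepsilon\xrightarrow{d}\min_{\eta\le u\le t}\frac{G(W_u/\sqrt u)}u.\tag{4.2}
$$
*If $T_G=0$ almost surely, then $\varepsilon\tau\to0$ in probability. If instead*
$$
\lim_{\eta\downarrow0}\limsup_{\varepsilon\downarrow0}\Pr(\varepsilon\tau\le\eta)=0,\tag{4.3}
$$
*then $T_G>0$ almost surely and $\varepsilon\tau\xrightarrow{d}T_G$ in $[0,\infty]$.*

**Lemma 4.2 (No Early Crossings).** *Let $V_N$ be a mean-zero random walk in $\mathbb R^3$ whose steps have finite nonsingular covariance, and let $b\in\mathbb R^3$. There is a constant $C$ such that for all $\delta>0$, $\eta\in(0,1]$, and integers $N_0\ge1$,*
$$
\Pr\left(|V_N-b\sqrt N|\le\delta N\text{ for some }N\in[N_0,\eta/\delta^2]\right)\le C\left(N_0^{-1/2}+\sqrt\eta\right).
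$$

*Proof of Theorem 3.1.* By (2.1) and Assumption 2.1(3), $NE[r_N]\to E[Q]$. Each $E[r_N]$ is positive, so $N^*\to\infty$. The inequalities $E[r_{N^*}]\le\varepsilon<E[r_{N^*-1}]$ then give $\varepsilon N^*\to E[Q]$.

Donsker's theorem holds for mean-zero, square-integrable i.i.d. variables in a separable Hilbert space (Kuelbs, 1973). With Assumption 2.1(2), it gives (4.2) for $G=\|\cdot\|^2$, in which case $T_G=T$.

If $d\ge3$, apply Lemma 4.2 to $V_N=\Pi_3S_N$ with $b=0$ and $\delta=2\sqrt\varepsilon$. For $\eta\le1/4$,
$$
\Pr(\varepsilon\tau\le\eta)\le\sum_{N<N_0}\Pr(r_N\le\varepsilon)+\Pr\left(\sup_{N\ge N_0}\frac{\|S_N/N\|^2}{r_N}>4\right)+C\left(N_0^{-1/2}+2\sqrt\eta\right).
$$
Let $\varepsilon\downarrow0$, then $N_0\to\infty$, then $\eta\downarrow0$. Parts (1) and (2) of Assumption 2.1 give (4.3). By Lemma 4.1 and Proposition 4.1, $\varepsilon\tau\xrightarrow{d}T$ in every dimension.

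Lastly, for $t\ge\varepsilon$, Markov's inequality gives
$$
\Pr(\varepsilon\tau>t)\le\Pr\left(r_{\lfloor t/\varepsilon\rfloor}>\varepsilon\right)\le Ct^{-3}.\tag{4.4}
$$
Hence the first two moments of $\varepsilon\tau$ converge to those of $T$. By Proposition 4.1, $E[T]=1/E[1/Q]$. ∎

## 5 Applications

### 5.1 Linear Regression

Consider least squares with $d$ coefficients, in the setting of Example 2, with homoskedastic errors of variance $\sigma^2$. Every eigenvalue equals $\sigma^2$. Dividing the $\chi^2_d$ density by its argument gives a multiple of the $\chi^2_{d-2}$ density. For $d\ge3$, therefore,
$$
N^*\sim\frac{d\sigma^2}\varepsilon,\qquad E[\tau]\sim\frac{(d-2)\sigma^2}\varepsilon,\qquad\frac\tau{N^*}\xrightarrow{d}\frac{\chi^2_{d-2}}d .
$$
The ESS charges $\sigma^2/\varepsilon$ observations for each coefficient. On average, the first crossing comes as if two of the coefficients were free. Table 1 gives some values.

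**Table 1.** Realized sample size when the ESS is large. The first two medians use Assumption 3.1.

| Coefficients | Limit of $E[\tau]/N^*$ | Median of $\tau$ |
|---|---|---|
| 1 | 0 | of order $(N^*)^{1/3}$ |
| 2 | 0 | $(N^*)^{3/4+o(1)}$ |
| 3 | 1/3 | $0.15\,N^*$ |
| 4 | 1/2 | $0.35\,N^*$ |
| 10 | 4/5 | $0.73\,N^*$ |

### 5.2 Predicting a Distribution

The gap can be large even in infinite dimension. Suppose the LLM reports a distribution function $F$ for a response $Y\in[0,1]$ and is scored by $\int_0^1(F(u)-1\{Y\le u\})^2du$. Let the comparator be the empirical distribution function. This is Example 1 in $L^2[0,1]$.

If $Y$ is uniform, then $\Lambda$ is the covariance of the Brownian bridge, so $\lambda_j=(\pi j)^{-2}$. Thus $\sum_j\lambda_j=1/6$ and $\prod_j(1+s\lambda_j)=\sinh(\sqrt s)/\sqrt s$. By (3.2),
$$
\kappa=6\left(\int_0^\infty\frac{u^{3/2}}{\sqrt{\sinh u}}\,du\right)^{-1}\approx0.56 .
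$$

## 6 Extension: The Lasso

The lasso is one of the comparators used by Gao, Han, and Liang. With a penalty of order $N^{-1/2}$ it falls outside Assumption 2.1, because its limit is a nonlinear function of the score.

Let $X\in\mathbb R^p$ and $Y$ be bounded, and use squared loss. Let $\theta^*$ be the coefficient vector of the best linear predictor, and put $R\equiv Y-X'\theta^*$. Assume that $\Sigma\equiv E[XX']$ and $\Omega\equiv E[R^2XX']$ are nonsingular. Let $A\ne\emptyset$ be the support of $\theta^*$, let $z$ be the vector of signs of $\theta^*_A$, and assume that the law of $X_AR$ has no atoms. For fixed $\gamma>0$, the estimate $\hat\theta_N$ minimizes
$$
\frac1{2N}\sum_{i\le N}(Y_i-X_i'\theta)^2+\frac\gamma{\sqrt N}|\theta|_1
$$
over a compact convex set with $\theta^*$ in its interior.

Following Knight and Fu (2000), define
$$
v(x)\equiv\arg\min_v\left\{\tfrac12v'\Sigma v-x'v+\gamma\left(z'v_A+|v_{A^c}|_1\right)\right\},\qquad G(x)\equiv v(x)'\Sigma v(x).
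$$
Let $W$ be a Brownian motion with covariance $\Omega$, and define $T_G$ as in Lemma 4.1.

**Theorem 6.1 (Lasso).** *As $\varepsilon\downarrow0$, we have $\varepsilon N^*\to E[G(W_1)]\in(0,\infty)$, $\varepsilon\tau\xrightarrow{d}T_G$, and $\varepsilon E[\tau]\to E[T_G]<\infty$. If $|A|\le2$, then $T_G=0$ almost surely. If $|A|\ge3$, then $T_G>0$ almost surely.*

The ESS thus has the right order of magnitude exactly when at least three coefficients are nonzero. The number of irrelevant regressors does not affect this threshold, because the lasso sets all of them to zero with positive probability.

## 7 Conclusions

The ESS measures how long an LLM leads a comparator in total. The number of observations needed to overtake the LLM once is smaller on average, by the ratio of a harmonic mean to an arithmetic mean. This ratio is close to one when the effective dimension is large, and is zero for models with one or two parameters. Our results concern comparators whose excess error decays like $1/N$. They do not cover random forests, cross-validated penalties, or misclassification loss, all of which appear in the empirical work of Gao, Han, and Liang.

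## Appendix A: Proofs for Regular Comparators

Throughout the Appendix, $C$ denotes a finite constant that may change from line to line.

**Verification of Example 2.** Let $e(\theta)$ and $\hat e_N(\theta)$ be the population and sample errors. Put $\Delta_N\equiv\hat\theta_N-\theta^*$ and $g_N\equiv\nabla\hat e_N(\theta^*)$. If $r_N=0$, then $\hat\theta_N=\theta^*$ is an interior minimizer, so $g_N=0$. This has probability zero, which proves part (1).

Choose a ball around $\theta^*$, interior to $\Theta$, on which $\nabla^2e\succeq H/2$. Outside the ball, $e-e(\theta^*)\ge3c$ for some $c>0$. By Hoeffding's inequality on a finite net, the event
$$
\sup_\Theta|\hat e_N-e|\le c,\qquad\sup_\Theta\|\nabla^2\hat e_N-\nabla^2e\|\le\lambda_{\min}(H)/4
$$
fails with probability exponentially small in $N$. On this event $\hat\theta_N$ lies in the ball, and
$$
g_N=-H_N\Delta_N,\qquad H_N\equiv\int_0^1\nabla^2\hat e_N(\theta^*+u\Delta_N)\,du\succeq H/4 .
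$$
Hence $r_N\le C|g_N|^2$ on the event. Since $r_N$ is bounded and $E|g_N|^6=O(N^{-3})$, part (3) follows.

By Borel–Cantelli and the uniform law of large numbers, $\Delta_N\to0$ and $H_N\to H$ almost surely. Part (2) follows from
$$
\|S_N/N\|^2=\tfrac12\Delta_N'H_NH^{-1}H_N\Delta_N,\qquad r_N=\left(\tfrac12+o(1)\right)\Delta_N'H\Delta_N.\qquad∎
$$

**Proof of Lemma 4.1.** Write $m_\eta$ for the limit in (4.2). By the portmanteau theorem,
$$
\liminf\Pr(\varepsilon\tau\le t)\ge\Pr(m_\eta<1).
$$
Fix $c\in(0,1)$. As $\eta\downarrow0$, the events $\{m_\eta<1\}$ increase. Their union contains the event that $G(W_u/\sqrt u)\le cu$ for some $u\in(0,t)$, which by Brownian scaling has probability $\Pr(T_G<ct)$. Letting $c\uparrow1$ gives
$$
\liminf\Pr(\varepsilon\tau\le t)\ge\Pr(T_G<t).
$$
This proves the first claim, and shows that (4.3) forces $T_G>0$.

In the other direction, $m_\eta\le1$ implies $T_G\le t$. Therefore
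$$
\limsup\Pr(\varepsilon\tau\le t)\le\limsup\Pr(\varepsilon\tau\le\eta)+\Pr(T_G\le t).
$$
Let $\eta\downarrow0$ and use (4.3). ∎

**Proof of Lemma 4.2.** A random walk in $\mathbb R^3$ with nonsingular covariance satisfies $\sup_x\Pr(|V_k-x|\le1)\le Ck^{-3/2}$ (Esseen, 1968). Covering by unit balls, any ball of radius $r\ge1$ has probability at most $Cr^3k^{-3/2}$.

Fix an integer $m\le\eta/\delta^2$, and put $r\equiv\max(1,\delta m)\le\sqrt m$. Let $p_m$ be the probability that $|V_N-b\sqrt N|\le\delta N$ for some $N\in[m,2m)$. At the first such $N$, the distance is at most $2r$.

Now take an integer $j\in[0,r^2]$. We have $\sqrt{N+j}-\sqrt N\le r$. By the strong Markov property and Chebyshev's inequality, $|V_{N+j}-V_N|\le Cr$ with conditional probability at least $1/2$. There are at least $r^2$ such $j$, so
$$
\frac{r^2}2\,p_m\le\sum_{k=m}^{3m}\Pr\left(|V_k-b\sqrt k|\le Cr\right)\le\frac{Cr^3}{\sqrt m}.
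$$
Thus $p_m\le C(m^{-1/2}+\delta\sqrt m)$. Summing over $m=2^iN_0\le\eta/\delta^2$ proves the lemma. ∎

**Proof of Corollary 3.1.** Since $1/Q=\frac12\int_0^\infty e^{-sQ/2}ds$, formula (3.2) says that $\kappa=1/(E[Q]E[1/Q])$. This is the limit of $E[\tau/N^*]$ by Theorem 3.1, and it is below one by Jensen's inequality.

Proposition 4.1 gives $E[T^2]=E[Q]E[T]$. By (4.4), $E[(\tau/N^*)^2]\to\kappa$, which gives the variance. By Assumption 2.1(3), $N^2V_{N,\mathrm{train}}\to\operatorname{Var}(Q)=2\sum_j\lambda_j^2$. Hence $V_{N^*,\mathrm{train}}/\varepsilon^2\to2/d_{\mathrm{eff}}$.

For (3.3), rescale so that $\sum_j\lambda_j=1$. The function
$$
\lambda\mapsto\frac{\log(1+s\lambda)}{\lambda}=\int_0^s\frac{du}{1+u\lambda}
$$
is convex. Jensen's inequality with weights $\lambda_j$ gives the first inequality below, and concavity of the logarithm gives the second when $d<\infty$:
$$
d_{\mathrm{eff}}\log(1+s/d_{\mathrm{eff}})\le\sum_j\log(1+s\lambda_j)\le d\log(1+s/d).
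$$
Now use $\frac12\int_0^\infty(1+s/k)^{-k/2}ds=k/(k-2)$ for $k>2$. The lower bound in (3.3) is trivial when $d_{\mathrm{eff}}\le2$, and the upper bound follows from $\kappa<1$ when $d=\infty$. ∎

## Appendix B: Proofs for Low Dimensions

We use two standard results for a mean-zero random walk $V_N$ in $\mathbb R^d$ whose steps have identity covariance.

- **Local limit theorem** (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). If $V_k$ has a bounded density, then the density of $V_N/\sqrt N$ converges uniformly to the standard normal density. In particular, the density of $V_N$ is at most $CN^{-d/2}$ for $N\ge k$.
- **Strong approximation** (Einmahl, 1989). If the steps have a finite moment of order $p>3$, the walk can be coupled with a standard Brownian motion $B$ so that $|V_N-B_N|=o(N^{1/p})$ almost surely.

Take $V_N\equiv\Lambda^{-1/2}S_N$, and define
$$
\nu(\delta)\equiv\min\{N\ge1:|V_N|\le\delta N\}.
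$$
Under Assumption 3.1 the steps have no atoms, so $V_N\ne0$ almost surely. Hence $\nu(\delta)\to\infty$ as $\delta\downarrow0$. Likewise $\tau\to\infty$ by Assumption 2.1(1). For any $c>1$, Assumption 2.1(2) then shows that, almost surely for all small $\varepsilon$,
$$
\nu\left(c\sqrt{\varepsilon/\lambda_d}\right)\le\tau\le\nu\left(c^{-1}\sqrt{\varepsilon/\lambda_1}\right).\tag{B.1}
$$

**Lemma B.1.** *For planar Brownian motion and $\alpha,\beta,c>0$, as $R\to\infty$,*
$$
\Pr\left(\min_{1\le u\le R^{2\alpha}}|B_u|\le cR^{-\beta}\right)\to\frac\alpha{\alpha+\beta}.
$$

*Proof.* Condition on $B_1\ne0$ and fix $\alpha'>0$. Because $\log|x|$ is harmonic, the probability of reaching radius $cR^{-\beta}$ before radius $R^{\alpha'}$ is, for large $R$,
$$
\frac{\log(R^{\alpha'}/|B_1|)}{\log(R^{\alpha'+\beta}/c)}\to\frac{\alpha'}{\alpha'+\beta}.
$$
With probability tending to one, radius $R^{\alpha'}$ is first reached before time $R^{2\alpha}$ if $\alpha'<\alpha$, and after that time if $\alpha'>\alpha$. Let $\alpha'$ tend to $\alpha$ from each side. ∎

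**Proof of Theorem 3.2(1).** Put $R=1/\delta$. In view of (B.1) and $\log N^*\sim\log(1/\varepsilon)$, it suffices to show that $\Pr(\nu(\delta)\le R^b)\to b-1$ for each $b\in(1,2)$.

Fix $0<\eta<\min(1/3,b-1)$. By strong approximation and the Brownian modulus of continuity, we may assume that
$$
\sup_{u\le R^2}|V_{\lfloor u\rfloor}-B_u|\le R^{\eta/2}
$$
with probability tending to one. Call $N$ a *hit* if $|V_N|\le\delta N$, and consider three ranges.

*Range $N\le R^{1-\eta}$.* By the density bound, the probability of a hit is at most $o(1)+C\delta^2\sum_{N\le R^{1-\eta}}N$, which tends to zero.

*Range $R^{1-\eta}\le N\le R^{1+\eta}$.* A hit implies $|B_N|\le2R^\eta$. Rescale time by $R^{1-\eta}$, and apply Lemma B.1 with $\alpha=\eta$ and $\beta=(1-3\eta)/2$. The probability of a hit is at most $2\eta/(1-\eta)+o(1)$.

*Range $R^{1+\eta}\le N\le R^b$.* Here the coupling error is $o(\delta N)$. Let $m$ be the minimum of $|B_u|/u$ over real $u$ in this range. A hit implies $m\le2\delta$, while $m\le\delta/2$ implies $\nu(\delta)\le R^b$. By time inversion, $m$ has the law of the minimum of $|B_s|$ over $[R^{-b},R^{-1-\eta}]$. Rescale time by $R^{-b}$, and apply Lemma B.1 with $2\alpha=b-1-\eta$ and $\beta=1-b/2$. For every $c>0$,
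$$
\Pr(m\le c\delta)\to\frac{b-1-\eta}{1-\eta}.
$$

Combining the three ranges and letting $\eta\downarrow0$ proves the claim. ∎

**Proof of Theorem 3.2(2).** Put $m=\delta^{-2/3}$ and fix $t>0$. Let $J$ count the $N\le tm$ with $|V_N|\le\delta N$. In this range $\delta N\le tm^{-1/2}$. For each $j\ge1$,
$$
E\binom Jj=\sum_{0=N_0<N_1<\dots<N_j\le tm}\Pr\left(|V_{N_i}|\le\delta N_i\text{ for all }i\right).
$$
Condition on the walk up to time $N_{i-1}$, on the event $|V_{N_{i-1}}|\le\delta N_{i-1}$, and write $g=N_i-N_{i-1}$. The conditional probability that $|V_{N_i}|\le\delta N_i$ is:

- at most $\Pr(|V_g|\le2tm^{-1/2})=o(1)$ if $g<k$;
- at most $C(mg)^{-1/2}$ if $g\ge k$;
- equal to $(1+o(1))\,2\delta N_i/\sqrt{2\pi g}$, uniformly over $g>\eta m$, for any fixed $\eta>0$.

The first two bounds sum to at most $o(1)+C\sqrt\eta$ over $g\le\eta m$, and to $O(1)$ over $g\le tm$. So tuples with some gap at most $\eta m$ contribute at most $o(1)+C_j\sqrt\eta$. Since $\delta=m^{-3/2}$, the remaining tuples form a Riemann sum in $s_i=N_i/m$. Letting $m\to\infty$ and then $\eta\downarrow0$,
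$$
E\binom Jj\to I_j\equiv\int_{0=s_0<s_1<\dots<s_j<t}\ \prod_{i=1}^j\frac{2s_i\,ds_i}{\sqrt{2\pi(s_i-s_{i-1})}} .
$$

Integrating out $s_1,\dots,s_{j-1}$ leaves $a_js_j^{3j/2-1}$, where the beta integral gives
$$
a_1=\sqrt{2/\pi},\qquad a_{j+1}=\sqrt2\,a_j\,\frac{\Gamma(3j/2)}{\Gamma((3j+1)/2)} .
$$
Thus $I_j=2a_jt^{3j/2}/(3j)$. With $I_0=1$, the number $(-1)^jI_j$ is the $j$th term of the series in (3.4). Since $I_{j+1}/I_j=O(j^{-1/2})$, the series converges absolutely. The Bonferroni inequalities give
$$
\Pr(\nu(\delta)>tm)=\Pr(J=0)\to\sum_{j\ge0}(-1)^jI_j .
$$

Kac's moment formula for Brownian local time states that, for $0=s_0<s_1<\dots<s_j$,
$$
E[dL_{s_1}\cdots dL_{s_j}]=\prod_{i=1}^j\frac{ds_i}{\sqrt{2\pi(s_i-s_{i-1})}}.
$$
Hence $E[(2\int_0^ts\,dL_s)^j]=j!\,I_j$, which proves the equality in (3.4). The function (3.4) is continuous and equals one at $t=0$. It tends to zero as $t\to\infty$ because $L_\infty=\infty$. Finally, use (B.1) and $N^*\sim\lambda_1/\varepsilon$, and let $c\downarrow1$. ∎

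## Appendix C: Proof for the Lasso

**Proof of Theorem 6.1.** By strong convexity, $v(\cdot)$ is Lipschitz. Its first-order condition shows that $v(x)=0$ if and only if $x_A=\gamma z$ and $|x_{A^c}|_\infty\le\gamma$. In particular, $0<E[G(W_1)]<\infty$.

Put $V_N\equiv\sum_{i\le N}X_iR_i$, $x_N\equiv V_N/\sqrt N$, and $\hat\Sigma_N\equiv N^{-1}\sum_{i\le N}X_iX_i'$. Let $\hat v_N\equiv\sqrt N(\hat\theta_N-\theta^*)$, so that $Nr_N=\hat v_N'\Sigma\hat v_N$.

First, we establish (4.2) and the moment bound. Over the rescaled constraint set, $\hat v_N$ minimizes
$$
\tfrac12v'\hat\Sigma_Nv-x_N'v+\gamma\left(|\sqrt N\theta^*+v|_1-|\sqrt N\theta^*|_1\right).
$$
When $\hat\Sigma_N\succeq\Sigma/2$, comparison with $v=0$ gives $|\hat v_N|\le C(1+|x_N|)$. This event fails with exponentially small probability, and $r_N$ is bounded. Hence $\sup_NE[(Nr_N)^3]<\infty$.

It also follows that $\hat\theta_N\to\theta^*$ almost surely. Eventually, then, the constraint is slack and $\hat\theta_N$ has signs $z$ on $A$. The first-order condition becomes
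$$
\hat v_N=v\left(x_N+(\Sigma-\hat\Sigma_N)\hat v_N\right).
$$
By the law of the iterated logarithm,
$$
|\hat v_N-v(x_N)|\le C\|\hat\Sigma_N-\Sigma\|(1+|x_N|)\to0\quad\text{almost surely}.
$$
Donsker's theorem gives (4.2), and uniform integrability gives $NE[r_N]\to E[G(W_1)]$.

Second, we consider early crossings. For all small $\varepsilon$ and every $N$, the event $r_N\le\varepsilon$ implies that $\hat\theta_N$ is interior and has signs $z$ on $A$. Since $X$ is bounded, the first-order condition then gives
$$
\left|V_{N,A}-\gamma z\sqrt N\right|=N\left|\left[\hat\Sigma_N(\hat\theta_N-\theta^*)\right]_A\right|\le CN\sqrt{r_N}.\tag{C.1}
$$
Because $V_{N,A}$ has no atoms, $r_N>0$ almost surely. As in the proof of Theorem 3.1, it follows that $\varepsilon N^*\to E[G(W_1)]$.

If $|A|\ge3$, apply Lemma 4.2 to three coordinates of $V_{N,A}$, with $\delta=C\sqrt\varepsilon$ and $b$ the corresponding coordinates of $\gamma z$. Together with (C.1) and $r_N>0$, this gives (4.3). By Lemma 4.1, $\varepsilon\tau\xrightarrow{d}T_G$ and $T_G>0$ almost surely.

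Third, let $|A|\le2$. The process $\zeta_w\equiv e^{w/2}W_{e^{-w}}$ is stationary. Given $\zeta_w=x$, the variable $\zeta_{w+h}$ is $\mathcal N(e^{-h/2}x,(1-e^{-h})\Omega)$. For $w\ge1$, define
$$
E_w\equiv\left\{x:|x_A-\gamma z|\le ce^{-w/2},\ |x_{A^c}|_\infty\le\gamma\right\},\qquad\pi_w\equiv\Pr(\zeta_w\in E_w)\asymp e^{-|A|w/2}.
$$
Since $v(\cdot)$ is Lipschitz, we can choose $c>0$ so that $G<e^{-w}$ on $E_w$. For $x\in E_w$,
$$
\frac{\Pr(\zeta_{w+h}\in E_{w+h}\mid\zeta_w=x)}{\pi_{w+h}}\le
\begin{cases}C\min(h^{-1},e^w),&0<h\le1,\\ 1+Ce^{-h/2},&h>1.\end{cases}
$$
The first line bounds the numerator either by one or through the conditional density of the coordinates in $A$, which is at most $Ch^{-|A|/2}$. The second line compares the transition and stationary densities on the bounded set $E_1$.

For $1\le w_0<w_1$, set
$$
J\equiv\int_{w_0}^{w_1}\frac{1\{\zeta_w\in E_w\}}{w\,\pi_w}\,dw .
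$$
Then $E[J]=\log(w_1/w_0)$. Since $\int_0^1\min(h^{-1},e^w)\,dh=1+w$, the preceding bound gives
$$
\operatorname{Var}(J)\le C\int_{w_0}^{w_1}\frac{1+w}{w^2}\,dw\le C\log(w_1/w_0).
$$
By Chebyshev's inequality, $\Pr(J=0)\to0$ as $w_1\to\infty$. If $J>0$, then $T_G\le e^{-w_0}$. As $w_0$ is arbitrary, $T_G=0$ almost surely, and Lemma 4.1 gives $\varepsilon\tau\to0$ in probability.

Finally, the moment bound implies (4.4) in both cases, so $\varepsilon E[\tau]\to E[T_G]<\infty$. ∎
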